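# The Critical Temperature of Sparse + Low-rank Attention Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Scatterbrain theorem of Chen et al. states that attention on $n$ clustered tokens in dimension $d$ has a sparse + low-rank approximation with $n^{1+o(1)}$ parameters at inverse temperature $\beta$ of order $\log n$. It does not say where this structure ends. We show that, for $\log n\ll d\le n^{o(1)}$, near-linear size is possible if and only if $\beta=o(\beta_*)$, where $\beta_*$ is explicit and of order $\sqrt{d\log n/\log(d/\log n)}$. At $\beta^2=\gamma\beta_*^2$ with $0<\gamma<1/2$, the optimal size is $n^{1+\gamma+o(1)}$, and we determine it up to a factor $1+o(1)$. At every lower temperature, $n^{3/2-o(1)}$ parameters are necessary. These lower bounds are unconditional and allow arbitrary supports, signs and magnitudes. We also find the sharp thresholds for low-rank and sparse approximation alone, and give an algorithm that attains the optimal exponent. The main tool is an Eckart–Young inequality for sparse + low-rank matrices that is optimal up to its constant.

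## 1 Introduction

Efficient Transformers often replace the attention matrix by a sparse matrix, a low-rank matrix, or a sum of the two. Chen et al. [1, Theorem 1] explained the value of the sum using a clustered model of the input. In that model, low rank suffices at high temperature, and there is a middle range in which only the sum has near-linear size.

Their theorem leaves three questions open. (i) How far does the middle range extend? Its lower bounds treat each component alone and say nothing about the sum. (ii) How many parameters does the best approximation need? (iii) Can an optimal approximation be computed without forming the matrix?

We address them as follows.

- In Section 3, we prove that sparse corrections barely improve on the truncated SVD of a bounded matrix. We then locate the end of the near-linear range and compute the optimal size, as long as that size is below $n^{3/2}$. Above $n^{3/2}$, our bounds match only under a magnitude restriction on the sparse part.
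- In Section 4, we combine the sparse correction of [1] with spectral features. The resulting algorithm has the same exponent in time as our upper bound has in size.

The table compares the two theorems for $d=n^{o(1)}$ and cluster radius $\Delta=o(1)$. Here $\eta>0$ is any constant, and $\beta_*/\log n\to\infty$.

| At Frobenius error $\epsilon n$ | Chen et al. [1] | Theorem 3 |
|---|---|---|
| Rank $n^{o(1)}$ suffices | $\beta=o(\log n/\log d)$ | $\beta\le(\frac12-\eta)\log n$ |
| Low rank alone fails | $\beta\ge(1-\Delta^2)\log n$ | $\beta\ge(\frac12+\eta)\log n$ |
| The sum has near-linear size | $\beta=O(\log n)$ | $\beta=o(\beta_*)$ |
| No sum has near-linear size | no result | $\beta=\Omega(\beta_*)$ |

## 2 Problem Setting and Related Work

**Problem Formulation:** An *$(r,s)$-approximation* of $M\in\mathbb R^{n\times n}$ is a sum $L+S$ in which $L$ has rank at most $r$ and $S$ has at most $sn$ nonzero entries, where $0\le s\le n$. Its *size* is $(2r+s)n$ and its *error* is $\|M-L-S\|_F$. Both components may depend on $M$ in any way. We write $A_r$ for a best rank-$r$ approximation of $A$.

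Limits are taken as $n\to\infty$, logarithms are natural, and "whp" means with probability tending to one.

**Approximation of Attention Matrices:** Alman and Song [2] give an almost linear time algorithm for $d=O(\log n)$ under an entry bound that keeps the scores $o(\log n)$. The hardness results in [2, 3, 4] are conditional and concern worst-case running time. Aliakbarpour et al. [5] obtain subquadratic time on sub-Gaussian inputs from a sparse part and a polynomial part. Sui et al. [6] bound the rank of normalized attention at fixed interaction dimension, with no sparse part. The bulk spectrum at constant score variance is found in [7], and a transition of normalized attention at scale $\log n$ in [8]. None of these results is a lower bound against arbitrary sums $L+S$.

**Robust PCA and Rigidity:** Robust PCA usually assumes that $L$ is incoherent [9]. Without this assumption, $L$ and $S$ can both diverge while their sum converges [10].

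The closest precedent for Theorem 1 is due to Musco, Musco and Woodruff [11]. For a given mask with $s$ entries per row, they match the best rank-$r$ solution to additive error $\epsilon\|A\|_F^2$ using rank $O(rs/\epsilon)$. They also observe that, outside a few rows, a low-rank matrix cannot concentrate on a sparse set. We use that idea through the reweighting lemma of Cohen et al. [12], with no increase in rank.

Our low-temperature argument adapts the untouched-minor method from matrix rigidity [13]. Rigidity under bounded changes was studied by Lokam [14].

**Kernel Spectra:** The diagonalization of Gaussian kernels by Mehler's formula is classical [15]. So is the comparison of kernel matrices with integral operators [16, 17], which we adapt to clustered samples. The dependence on an integer degree when $d$ is polynomial in $n$ parallels the behavior of kernel regression [18].

## 3 Characterization of Optimal Sparse + Low-rank Approximation

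Section 3.1 limits what a sparse component can achieve on general inputs. Section 3.2 applies this to the clustered model. The proofs are in Appendix A.

### 3.1 Key Observation: Sparse Corrections Barely Help on Bounded Matrices

Changing a few entries by a bounded amount has little effect on the Frobenius error. The difficulty is that $S$ may be huge and cancel against $L$. The first theorem bounds the gain from such cancellation.

**Theorem 1.** *Let $A\in\mathbb R^{n\times n}$ satisfy $|A_{ij}|\le B$. Every $(r,s)$-approximation of $A$ obeys*
$$\|A-L-S\|_F^2\ \ge\ \|A-A_r\|_F^2-9B^2n^2\sqrt{(r+1)s/n}.$$
*Conversely, suppose $r,s\ge1$ and $rs\le n/4$. Then some $A$ with $B=1$ has $(r,s)$-approximations of arbitrarily small error, although $\|A-A_r\|_F^2\ge\frac18n^2\sqrt{rs/n}$.*

This yields the optimal error for a wide class of token distributions.

**Theorem 2.** *Partition $[n]$ into clusters of size at most a constant $c_0$. Let $x_1,\dots,x_n$ have a common law $\pi$, with the clusters mutually independent. Let $K$ be a real symmetric kernel with $\mathbb E_{\pi\otimes\pi}|K|^p\le n^{o(1)}$ for each fixed $p$. Order the eigenvalues $\lambda_j$ of $K$ on $L^2(\pi)$ by decreasing magnitude, and put $\tau(r)=\sum_{j>r}\lambda_j^2$.*

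*Let $M_{ij}=K(x_i,x_j)$, and let $A$ be $M$ with all intra-cluster entries, including the diagonal, set to zero. Whp, for all $r,s$ and all $(r,s)$-approximations of $M$,*
$$\big|\,n^{-2}\|A-A_r\|_F^2-\tau(r)\big|\le n^{o(1)}\sqrt{(r+1)/n},\tag{1}$$
$$n^{-2}\|M-L-S\|_F^2\ \ge\ \tau(r)-n^{o(1)}\sqrt{(r+1)(s+1)/n}.\tag{2}$$

Thus $L=A_r$ and $S=M-A$ are essentially optimal. Enlarging the sparse budget from $c_0$ to $n^{1-\eta}/(r+1)$ lowers the squared error by only $o(n^2)$.

### 3.2 Sharp Temperature Thresholds in the Generative Model

**Process 1** (from [1]). Partition $[n]$ into $C$ clusters of size at most a constant $c_0$. Each cluster receives an independent center from $\mathcal N(0,I_d/d)$. Token $z_i$ is its cluster's center plus independent noise from $\mathcal N(0,\Delta^2I_d/d)$. The attention matrix is $M_{ij}=\exp(\beta z_i^\top z_j)$, with $\beta>0$.

We read the scales $1/\sqrt d$ and $\Delta/\sqrt d$ in [1] as standard deviations, as the proofs there do. That paper assumes $d=\Omega(\log^{3/2}n)$ and $\Delta=O(\log^{-1/4}n)$. From here on, we assume only that $d/\log n\to\infty$.

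**The critical temperature.** Let $\kappa=3.591\ldots$ solve $\kappa\log\kappa=\kappa+1$, and define
$$b=\beta(1+\Delta^2),\qquad \sigma=\frac b{\sqrt d},\qquad \beta_*=\frac1{1+\Delta^2}\sqrt{\frac{d\log n}{\kappa\log(d/\log n)}}.$$
We define an exponent $\gamma\in[0,\infty]$ in two cases.

- **Case A:** $d=n^{o(1)}$ and $(\beta/\beta_*)^2\to\gamma$.
- **Case B:** $\log d/\log n\to\alpha\in(0,\infty]$ and $\sigma\to\sigma_0\in[0,\infty]$. If $\sigma_0=\infty$, put $\gamma=\infty$. Otherwise let $u_k=e^{\sigma_0^2}\sum_{j>k}\sigma_0^{2j}/j!$, and assume that no $u_k$ equals $\epsilon^2$. Put $\gamma=k\alpha$ for the least $k\ge0$ with $u_k<\epsilon^2$, where $0\cdot\infty=0$.

Apart from these ties, every parameter sequence has a subsequence in one of the two cases.

**The critical rank.** When $b<d/2$, define $\rho\in(0,1)$ by $\rho/(1+\rho^2)=b/d$. Let $\lambda_1\ge\lambda_2\ge\cdots$ list the numbers
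$$(1+\rho^2)^{d/2}\rho^k,\quad\text{each repeated }N_k=\binom{d+k-1}{k}\text{ times},\quad k\ge0.\tag{3}$$
Let $r_*(\epsilon)$ be the least $r$ with $\sum_{j>r}\lambda_j^2\le\epsilon^2$.

**Theorem 3 (main).** *Fix $\epsilon,\eta\in(0,1)$ and draw $M$ from Process 1. The following hold whp.*

1. ***Low-rank.***
   - *(a) If $b\le(\frac12-\eta)\log n$, some matrix of rank $n^{o(1)}$ has error at most $\epsilon n$.*
   - *(b) If $b\ge(\frac12+\eta)\log n$, error $\epsilon n$ requires rank at least $(1-o(1))C$.*

2. ***Sparse.***
   - *(a) For every $\beta$, error $\epsilon n$ requires $\Omega(n^2)$ nonzeros.*
   - *(b) Let $\Delta\le\frac12$, and allow the low-temperature error $\epsilon e^{\beta(1-\Delta^2)}$ used in [1]. Then $O(n)$ nonzeros suffice if $\beta(1-\Delta^2)\ge(1+\eta)\log n$, and $\Omega(n^2)$ are needed if $\beta(1-\Delta^2)\le\log n$.*

3. ***Sparse + low-rank.*** *Assume Case A or B, and let $\mathsf P$ be the least size of an approximation with error at most $\epsilon n$.*
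   - *(a) Rank $n^{\min(\gamma,1)+o(1)}$ and $s=c_0$ suffice.*
   - *(b) Every $(r,s)$-approximation with error at most $\epsilon n$ satisfies*
   $$r+1\ge n^{\min(\gamma,1)-\eta}\qquad\text{or}\qquad(r+1)(s+1)\ge n^{1-\eta}.$$
   - *(c) If $\gamma\le\frac12$, then $\mathsf P=n^{1+\gamma+o(1)}$. If $\gamma\ge\frac12$, then $\mathsf P\ge n^{3/2-o(1)}$. In particular, $\mathsf P=n^{1+o(1)}$ if and only if $\gamma=0$.*
   - *(d) In Case A with $0<\gamma<\frac12$, we have $\mathsf P=(2+o(1))\,n\,r_*(\epsilon)$.*
   - *(e) If the inter-cluster entries of $S$ are restricted to magnitude $n^{o(1)}$, the least size is $n^{1+\min(\gamma,1)+o(1)}$ for every $\gamma$.*

For example, take $d=\lceil\log^3n\rceil$ and $\Delta=o(1)$. The near-linear range then ends at $\beta\asymp\log^2n/\sqrt{\log\log n}$. At $\beta=\beta_*/2$, the optimal size is $n^{5/4+o(1)}$.

## 4 An Algorithm Attaining the Optimal Exponent

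### 4.1 The Challenge for Random Features

The algorithm of [1] uses Performer features [19] for its low-rank part. With $r$ features and $b\to\infty$, the variance formula in [19, Lemma 2] gives $e^{(2+o(1))b}/r$ on an inter-cluster entry. Once $b\ge(\frac12+\eta)\log n$, making this variance constant takes more than $n$ features. We therefore give up unbiasedness and use the leading eigenfunctions of the kernel.

### 4.2 Algorithm Description

The algorithm is given the tokens, $\beta$, $\Delta$, $\epsilon$ and a failure probability $\delta$. It is not given the clusters. Put $x_i=z_i\sqrt{d/(1+\Delta^2)}$. Let $h_j$ be the Hermite polynomials, orthonormal under $\mathcal N(0,1)$, and set
$$a_\rho=\sqrt{\frac{1-\rho^2}{1+\rho^2}},\qquad \psi_j(u)=\sqrt{a_\rho}\,e^{(1-a_\rho^2)u^2/4}\,h_j(a_\rho u).$$

1. **Low-rank part.** Take the least $k$ with $\binom{d+k}{k}\ge r_*(\epsilon\sqrt\delta)$. Let $\phi(x)$ have one coordinate
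$$(1+\rho^2)^{d/4}\prod_{l=1}^d\rho^{j_l/2}\psi_{j_l}(x^{(l)})$$
for each multi-index with $j_1+\dots+j_d\le k$. Store $L_{ij}=\phi(x_i)^\top\phi(x_j)$ in factored form.

2. **Sparse part.** Let $q=\lceil2\log_2n\rceil$. Build $\lceil3(1-\Delta)^{-q}\log n\rceil$ hash tables, each using the signs of $q$ random hyperplanes [20]. For every pair that collides in some table, set $S_{ij}=M_{ij}-L_{ij}$. This subtraction is the correction step of [1].

### 4.3 Analysis

**Theorem 4.** *Assume Case A with $\gamma<\infty$ and $\Delta\to0$, and fix $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta-o(1)$, the algorithm returns an $(n^{\gamma+o(1)},n^{o(1)})$-approximation of error at most $\epsilon n$. It uses $n^{1+\gamma+o(1)}$ real operations, counting elementary functions and Gaussian samples at unit cost.*

By Theorem 3, this exponent is optimal for $\gamma\le1/2$. In particular, under these hypotheses, a near-linear approximation can be found in near-linear time whenever one exists.

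## 5 Discussion

**Limitations.** For $\gamma>1/2$ and unrestricted $S$, we do not determine the exponent of $\mathsf P$. It lies between $3/2$ and $1+\min(\gamma,1)$. Theorem 1 loses its force when $rs$ reaches $n$. Up to a logarithm, this is also where the classical rigidity bounds for explicit matrices stop [13]; see [21] for recent progress on that problem.

As in [1, Theorem 1], our error is measured before row normalization. For $b\gg\log n$, normalization places almost all weight inside the clusters, so the lower bounds describe the inter-cluster interactions.

**Future work.** Theorem 3(3e) suggests that $1+\min(\gamma,1)$ is the correct exponent throughout. The regime $d=\Theta(\log n)$ also remains to be treated.

## Appendix A: Proofs

### A.1 Sparse Corrections of Bounded Matrices

We use the following result.

**Lemma 5** ([12, Lemma 1]). *Let $U\in\mathbb R^{n\times r}$ and $\xi>0$. There is a diagonal matrix $D$ with entries in $[0,1]$, at most $r/\xi$ of its diagonal entries different from $1$, such that the orthogonal projection $P$ onto the column space of $DU$ has $P_{jj}\le\xi$ for all $j$.*

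**Proof of Theorem 1.** The case $s=0$ is immediate. Otherwise put $\xi=\sqrt{(r+1)/(sn)}$, so that $\xi\ge1/n$. Apply Lemma 5 to a matrix $U$ whose columns span the row space of $L$. If $r=0$, take $D=I$ and $P=0$. The rows of $LD$ lie in the range of $P$.

Fix a row index. Let $a$ and $z$ be the corresponding rows of $AD$ and $SD$, let $T=\operatorname{supp}(z)$, and put $e=(I-P)a$. Then $\|e\|^2\le B^2n$ and
$$|e_j|\le|a_j|+\sqrt{P_{jj}}\,\|a\|\le2B\sqrt{\xi n}.$$
This row of $(A-L-S)D(I-P)$ equals $e-(I-P)z$. If $\xi|T|\le1/2$, then $\|Pz\|^2\le\operatorname{tr}(P_{TT})\|z\|^2\le\|z\|^2/2$. Hence
$$\|e-(I-P)z\|^2\ge\|e\|^2-2\|e_T\|\|z\|+\tfrac12\|z\|^2\ge\|e\|^2-2\|e_T\|^2\ge\|e\|^2-8B^2\xi n|T|.$$
If $\xi|T|>1/2$, the last expression is nonpositive, so the final bound still holds. Since $D(I-P)$ is a contraction, summing over the rows gives
$$\|A-L-S\|_F^2\ge\|AD-ADP\|_F^2-8B^2\xi sn^2.$$

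Form $R$ from $ADP$ by zeroing the columns $j$ with $D_{jj}\ne1$. Then $\operatorname{rank}R\le r$, so
$$\|A-A_r\|_F^2\le\|A-R\|_F^2\le\|AD-ADP\|_F^2+B^2nr/\xi.$$
The two losses total at most $9B^2n^{3/2}\sqrt{(r+1)s}$, as claimed.

*Sharpness.* We use diverging components, as in [10]. Let $g=\lfloor\sqrt{sn/r}\rfloor$, so that $rg\le n/2$. Let the columns of $E\in\mathbb R^{n\times r}$ be the indicators of $r$ disjoint sets of size $g$. Choose a power of two $n_0\in(n/4,n/2]$. Let $H\in\mathbb R^{n\times r}$ consist of $r$ columns of a Hadamard matrix of order $n_0$, placed on coordinates outside those sets and padded with zeros.

The matrix $A=EH^\top+HE^\top$ has entries in $\{0,\pm1\}$. Its nonzero singular values are $2r$ copies of $\sqrt{gn_0}$. Therefore $\|A-A_r\|_F^2=rgn_0\ge\frac18n^2\sqrt{rs/n}$.

Now take $L=(\lambda E+H/\lambda)(\lambda E+H/\lambda)^\top$ and $S=-\lambda^2EE^\top$. The matrix $S$ has $rg^2\le sn$ nonzeros. The error is $\|HH^\top\|_F/\lambda^2$, which tends to zero as $\lambda\to\infty$. ∎

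### A.2 The Optimal Error for General Token Distributions

**Proof of Theorem 2.** Write $\mu_4=\mathbb EK^4$ and $K_x=K(x,\cdot)\in L^2(\pi)$. Define
$$\Sigma=\mathbb E[K_x\otimes K_x],\qquad\widehat\Sigma=\frac1n\sum_iK_{x_i}\otimes K_{x_i},\qquad G_{ij}=\frac1n\langle K_{x_i},K_{x_j}\rangle.$$
The operator $\Sigma$ is the square of the kernel operator, so its eigenvalues are $\lambda_j^2$. The nonzero eigenvalues of $\widehat\Sigma$ and $G$ agree. We need three estimates.

First, independence of the clusters gives $\mathbb E\|\widehat\Sigma-\Sigma\|_{\rm HS}^2\le c_0\mu_4/n$.

Second, $(A^2)_{ij}$ is the sum of $K(x_i,x_l)K(x_l,x_j)$ over all $l$ outside the clusters of $i$ and $j$. There are between $n-2c_0$ and $n$ terms. Given $x_i$ and $x_j$, terms from different clusters are independent, and each has mean $nG_{ij}$. Each has unconditional second moment at most $\mu_4$, by Cauchy–Schwarz. Adding the variance and squared bias over all pairs $i,j$ gives
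$$\mathbb E\|A^2/n^2-G\|_F^2\le(c_0n+4c_0^2)\mu_4/n^2.$$

Third, $\|A\|_F^2/n^2$ has mean $(1-O(1/n))\operatorname{tr}\Sigma$. Its variance is $O(\mu_4/n)$, because only $O(n^3)$ pairs of entries are dependent.

By Markov's inequality, whp the quantities $\|\widehat\Sigma-\Sigma\|_{\rm HS}$, $\|A^2/n^2-G\|_F$ and $|\operatorname{tr}(A^2/n^2)-\operatorname{tr}\Sigma|$ are all at most $n^{-1/2+o(1)}$.

The sum of the top $r$ eigenvalues of a positive operator $X$ is the maximum of $\operatorname{tr}(PX)$ over orthogonal projections of rank at most $r$. It is therefore $\sqrt r$-Lipschitz in the Hilbert–Schmidt norm. Subtracting these sums from the traces proves (1) for all $r$ at once.

For fixed $\delta>0$ and $p>2/\delta$, we have $\Pr[\max|A_{ij}|>n^\delta]\le n^{2-p\delta+o(1)}\to0$. Thus whp $\max|A_{ij}|\le n^{o(1)}$. Also $M-L-S=A-L-S'$, where $S'=S-(M-A)$ has at most $(s+c_0)n$ nonzeros. Theorem 1 and (1) now give (2). ∎

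### A.3 The Spectrum of the Generative Model

In Process 1, the rescaled tokens $x_i=z_i\sqrt{d/(1+\Delta^2)}$ are standard Gaussian, and the clusters are independent. We have $M_{ij}=K(x_i,x_j)$, where $K(x,y)=e^{tx^\top y}$ and $t=b/d=\sigma/\sqrt d$.

Since $d/\log n\to\infty$, Gaussian and chi-square tail bounds show that whp
$$\|x_i\|^2=(1+o(1))d\ \text{ uniformly in }i,\qquad|x_i^\top x_j|\le3\sqrt{d\log n}\ \text{ across clusters}.\tag{4}$$
On this event, diagonal entries of $M$ are $e^{(1+o(1))b}$, and all entries are at most $e^{(1+o(1))b}$. Inter-cluster entries are at most $e^{o(b)}$.

**Lemma 6.** *Suppose $\sigma^2=o(\log n)$. Then Theorem 2 applies to Process 1, with eigenvalues (3). In Case A or B,*
$$\log r_*(\epsilon')/\log n\to\gamma\tag{5}$$
*for each fixed $\epsilon'$ sufficiently close to $\epsilon$. In Case A, this holds for every fixed $\epsilon'\in(0,1)$.*

The hypothesis $\sigma^2=o(\log n)$ is automatic when $\gamma<\infty$.

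**Proof.** Here $t\to0$. For fixed $p$, we have $\mathbb EK^p=(1-p^2t^2)^{-d/2}=e^{O(\sigma^2)}=n^{o(1)}$, so Theorem 2 applies.

Mehler's formula states that
$$\sum_j\rho^jh_j(u)h_j(v)=(1-\rho^2)^{-1/2}\exp\frac{2\rho uv-\rho^2(u^2+v^2)}{2(1-\rho^2)}.$$
Replacing $(u,v)$ by $(a_\rho u,a_\rho v)$ turns it into
$$e^{tuv}=\sqrt{1+\rho^2}\,\sum_j\rho^j\psi_j(u)\psi_j(v).\tag{6}$$
A change of variables shows that the $\psi_j$ are orthonormal under $\mathcal N(0,1)$. Multiplying (6) over the $d$ coordinates gives (3).

Call the eigenvalues with exponent $k$ *level $k$*. Levels $0,\dots,k$ contain $\binom{d+k}k$ eigenvalues. The sum of squares in level $k$ is
$$w_k=(1+\rho^2)^dN_k\rho^{2k},\qquad\text{and}\qquad\frac{w_{k+1}}{w_k}=\frac{\rho^2(d+k)}{k+1}.$$
This ratio decreases in $k$. Also $\rho\to0$ and $d\rho^2=(1+o(1))\sigma^2$. By passing to subsequences, it suffices to treat the following two situations.

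*Suppose $\sigma\to\sigma_0<\infty$.* Then $w_k\to e^{\sigma_0^2}\sigma_0^{2k}/k!$ for each $k$, and
$$\sum_kw_k=\Big(\frac{1+\rho^2}{1-\rho^2}\Big)^d\to e^{2\sigma_0^2}.$$
Hence $\sum_{j>k}w_j\to u_k$. In Case A this gives $r_*\le d^{O(1)}=n^{o(1)}$, and indeed $\gamma=0$. In Case B, $\tau$ is linear within each level, so $r_*(\epsilon')=\Theta(d^k)$ for the $k$ that defines $\gamma$.

*Suppose $\sigma\to\infty$.* Fix $a>0$ and let $k=\lfloor a\sigma^2\rfloor=o(d)$. Stirling's formula gives $\log N_k=k\log(ed/k)+o(k)$, and so
$$\log w_k=(1+a-a\log a+o(1))\,\sigma^2.$$
If $a<\kappa$, then $w_k\to\infty$. If $a>\kappa$, then $w_k\to0$ and all later ratios are at most $1/2$, so $\sum_{j\ge k}w_j\to0$. Thus index $r_*(\epsilon')$ lies in level $(\kappa+o(1))\sigma^2$, and
$$\log r_*(\epsilon')=(\kappa+o(1))\,\sigma^2\log(d/\sigma^2).$$
In Case B this is $\omega(\log n)$, as required. In Case A, put $\ell=\log(d/\log n)\to\infty$ and $\gamma_n=(\beta/\beta_*)^2=\kappa\sigma^2\ell/\log n$. Then
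$$\frac{\kappa\sigma^2\log(d/\sigma^2)}{\log n}=\gamma_n\Big(1+\frac{\log(\kappa\ell/\gamma_n)}{\ell}\Big).$$
This tends to $\gamma$ when $\gamma$ is finite. It is at least $\gamma_n$ because $\sigma^2\le\log n$, which handles $\gamma=\infty$. ∎

### A.4 A Lower Bound at All Lower Temperatures

When $\sigma^2=\Omega(\log n)$, the entries are too heavy-tailed for Theorem 2. We instead show that each row correlates with the indicator of its largest entries. We then show that no low-dimensional subspace correlates with many of these indicators.

We use two standard facts [22]. A polynomial $f$ of degree at most $k$ in a standard Gaussian satisfies $\|f\|_4\le3^{k/2}\|f\|_2$. Jointly Gaussian standard variables $g,g'$ with correlation $\varrho$ satisfy $\mathbb E[h_j(g)h_l(g')]=\varrho^j\mathbf 1_{j=l}$.

**Lemma 7.** *Fix $a,c,\zeta\in(0,1)$ and put $c_1=\min(c/2,1/4)$. Let $\sigma^2\ge c\log n$, $m=\lceil n^a\rceil$ and $n'=\Theta(n)$. Take independent standard Gaussian vectors $x_1,\dots,x_{n'},y_1,\dots,y_m\in\mathbb R^d$, and set*
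$$g_{ij}=x_i^\top y_j/\sqrt d,\qquad F_{ij}=e^{\sigma g_{ij}}.$$
*Whp, for every subspace of $\mathbb R^m$ of dimension at most $m^{1-\zeta}$, at least $n'/2$ rows of $F$ have squared distance at least $m^{1+c_1/2}$ from it.*

**Proof.** Set
$$\nu=\frac{\min(c_1,\zeta)}{13},\qquad\theta=(1-\nu)\min\{2\sigma,\sqrt{2\log m}\},\qquad p=e^{-\theta^2/2}.$$
Then $m^{\nu-1}\le p\le m^{-c_1}$. A centered Gaussian of variance $1+o(1)$ exceeds $\theta$ with probability $pm^{o(1)}$.

Let $T_i=\{j:g_{ij}\ge\theta\}$. Define $v_i=\mathbf 1_{T_i}/\sqrt{|T_i|}$ if $|T_i|\ge pm^{1-\nu}$, and $v_i=0$ otherwise. Put $Z_i=\langle F_i,v_i\rangle$, where $F_i$ is row $i$.

*Step 1: each row correlates with $v_i$.* Condition on $x_i$, with $\|x_i\|^2=(1+o(1))d$. The $g_{ij}$ are then independent centered Gaussians of variance $1+o(1)$. Whp $|T_i|=pm^{1+o(1)}$. Since $2\sigma\ge\theta$, this gives
$$Z_i^2\ge|T_i|e^{2\sigma\theta}=m^{1+o(1)}e^{2\sigma\theta-\theta^2/2}\ge m^{1+c_1-o(1)}.\tag{7}$$
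We claim that whp also
$$\|F_i\|\le m^{\nu+o(1)}Z_i.\tag{8}$$

If $2\sigma\le\sqrt{2\log m}$, Markov's inequality gives $\|F_i\|^2\le m^{1+o(1)}e^{2\sigma^2}$ whp. Here $2\sigma\theta-\theta^2/2=2\sigma^2(1-\nu^2)$ and $2\sigma^2\le\log m$. So (7) implies (8).

If $2\sigma>\sqrt{2\log m}$, then $|T_i|\le m^{2\nu+o(1)}$, and
$$\sum_{j\in T_i}F_{ij}^2\le\Big(\sum_{j\in T_i}F_{ij}\Big)^2=|T_i|Z_i^2.$$
For $j\notin T_i$, we have $F_{ij}^2\le e^{2\sigma\theta}e^{\theta(g_{ij}-\theta)}$. The sum of these bounds over all $j$ has expectation $m^{1+o(1)}e^{2\sigma\theta-\theta^2/2}$. Markov's inequality and (7) again give (8).

Each row thus fails (7) or (8) with probability $o(1)$. Whp all but $o(n')$ rows satisfy both.

*Step 2: no subspace correlates with many $v_i$.* Now condition only on the $y_j$. By (4), we may assume that their norms are $(1+o(1))\sqrt d$ and that their pairwise cosines have magnitude at most $\mu=4\sqrt{\log n/d}=o(1)$. Let $k=\lceil\log m/\log(1/\mu)\rceil=o(\log m)$.

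The indicator $\chi_j(x)=\mathbf 1[x^\top y_j\ge\theta\sqrt d]$ is a function of the standard Gaussian $x^\top y_j/\|y_j\|$. All these indicators have mean at most some $\bar p=pm^{o(1)}$. Split the Hermite expansion of $\chi_j$ into $\chi_j^{\rm lo}$, of degrees below $k$, and the remainder $\chi_j^{\rm hi}$. The usual small-set argument [22] gives
$$\|\chi_j^{\rm lo}\|_2^2\le\|\chi_j\|_{4/3}\|\chi_j^{\rm lo}\|_4\le\bar p^{3/4}3^{k/2}\|\chi_j^{\rm lo}\|_2,$$
so $\|\chi_j^{\rm lo}\|_2^2\le3^k\bar p^{3/2}$.

For $j\ne l$, the correlation identity and Cauchy–Schwarz give $|\mathbb E\chi_j^{\rm hi}\chi_l^{\rm hi}|\le\mu^k\bar p\le\bar p/m$. The second-moment matrix of the vector $\chi^{\rm hi}$ therefore has operator norm at most $2\bar p$. For any orthogonal projection $P$ of rank $r\le m^{1-\zeta}$, it follows that
$$\mathbb E\|Pv_i\|^2\le\frac{2m3^k\bar p^{3/2}+4r\bar p}{pm^{1-\nu}}\le m^{\nu+o(1)}\big(m^{-c_1/2}+m^{-\zeta}\big).$$

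The $v_i$ are conditionally i.i.d. and have norm at most one. Hence $\frac1{n'}\sum_iv_iv_i^\top$ has expected squared Frobenius distance at most $1/n'$ from its mean. Whp, simultaneously for all such $P$,
$$\frac1{n'}\sum_i\|Pv_i\|^2\le m^{\nu+o(1)}\big(m^{-c_1/2}+m^{-\zeta}\big)+\sqrt{r/n'}\,\log n\le m^{-5\nu}.$$
For each $P$, at most $m^{-\nu}n'$ rows therefore have $\|Pv_i\|>m^{-2\nu}$.

*Step 3: conclusion.* For each $P$, all but $o(n')$ rows satisfy (7), (8) and $\|Pv_i\|\le m^{-2\nu}$. For these rows,
$$Z_i\le\|F_i\|\,\|Pv_i\|+\|(I-P)F_i\|\le\tfrac12Z_i+\|(I-P)F_i\|.$$
By (7), $\|(I-P)F_i\|^2\ge Z_i^2/4\ge m^{1+c_1/2}$ for large $n$. ∎

**Lemma 8.** *Fix $c,\eta\in(0,1)$, and suppose $\sigma^2\ge c\log n$ in Process 1. Whp every $(r,s)$-approximation with $(r+1)(s+1)\le n^{1-\eta}$ has error at least $n^{1+\Omega(1)}$.*

**Proof.** Let $n'=\lfloor C/2\rfloor$. Fix $n'$ row indices and $n'$ column indices, all from different clusters.

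Given $r$ and $s$, let $a$ be the least multiple of $\eta/4$ with $n^a\ge(r+1)n^{\eta/4}$. Put $m=\lceil n^a\rceil$. Then
$$0<a\le1-\eta/2,\qquad r\le m^{1-\eta/4},\qquad(s+1)m\le2n^{1-\eta/2}.$$
Only a constant number of values of $a$ occur.

For each such value, split the chosen columns into $\lfloor n'/m\rfloor$ disjoint blocks of size $m$, discarding any remainder. Each block satisfies the conclusion of Lemma 7, with $\zeta=\eta/4$, with probability $1-o(1)$. By Markov's inequality, whp at least half of the blocks do so, for every value of $a$.

In each such block, apply that conclusion to the row space of $L$ restricted to the block. This gives $\Omega(n^2/m)$ disjoint row segments on which $M-L$ has squared norm at least $m^{1+c_1/2}$. At most $sn=o(n^2/m)$ of them meet the support of $S$. The others contribute $\Omega(n^2m^{c_1/2})$ to the squared error. ∎

### A.5 Proof of the Main Theorem

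Let $A$ be $M$ with its intra-cluster entries set to zero. We prove the parts of Theorem 3 in the order 2, 3, 1.

**Sparse.** For every real $u$, we have $\min(e^{2u},2)+\min(e^{-2u},2)\ge2$. Inter-cluster scores are symmetrically distributed, so $\mathbb E\min(M_{ij}^2,2)\ge1$ for inter-cluster pairs. The sum of these bounded variables has variance $O(n^3)$. Whp, every $S$ therefore satisfies
$$\|M-S\|_F^2\ge(1-o(1))n^2-2\,|\operatorname{supp}(S)|.$$
This proves (2a), and with it the lower bound in (2b).

For the upper bound in (2b), take $S=M-A$. By (4), its error is at most $ne^{o(b)}$. Under the stated assumptions, this is $o(e^{\beta(1-\Delta^2)})$.

**Sparse + low-rank.**

*(3a).* Take $S=M-A$. If $\gamma\ge1$, take $L=A$. Otherwise choose $\epsilon'<\epsilon$ close to $\epsilon$, and take $L=A_r$ with $r=r_*(\epsilon')$. The claim follows from (1) and (5).

*(3b).* By passing to subsequences, we may assume that either $\sigma^2\ge c\log n$ for a constant $c>0$, or $\sigma^2=o(\log n)$. Lemma 8 handles the first case.

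In the second, suppose both inequalities in (3b) fail. Choose $\epsilon'>\epsilon$ close to $\epsilon$. By (5), $r<r_*(\epsilon')$, so $\tau(r)>\epsilon'^2$. The error term in (2) is $o(1)$. Hence the error exceeds $\epsilon n$.

*(3c).* Part (3a) gives the upper bound. Part (3b) gives $\max(r,s)+1\ge n^{\min(\gamma,1/2)-\eta}$ for every fixed $\eta$, which proves the lower bound when $\gamma>0$. When $\gamma=0$, the size is $\Omega(n)$, because either $r\ge1$ or (2a) applies.

*(3d).* Write $r_*=r_*(\epsilon)$, and let $k$ be the level containing this index. Here $\sigma\to\infty$, so the proof of Lemma 6 gives $k=(\kappa+o(1))\sigma^2=o(d)$ and
$$\epsilon^2<\tau(r_*-1)\le\sum_{j\ge k}w_j\le2w_k.$$
Also $r_*\ge N_{k-1}\ge N_k/d$. Since $N_{k+1}\ge\binom{d+k}k\ge r_*$, index $2r_*$ lies in level at most $k+1$. Using $\rho^2\ge t^2\ge1/d$, we obtain
$$\lambda_j^2\ge\rho^2\,\frac{w_k}{N_k}\ge\frac{\epsilon^2}{2d^2r_*}\qquad\text{for all }j\le2r_*.$$
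Now $r_*\to\infty$ and $d=n^{o(1)}$. For each fixed $\delta\in(0,1)$, it follows that
$$\tau(\lfloor(1-\delta)r_*\rfloor)\ge\epsilon^2+n^{-o(1)},\qquad\tau(\lceil(1+\delta)r_*\rceil)\le\epsilon^2-n^{-o(1)}.$$

For $r,s\le2r_*$, the error terms in (1) and (2) are at most $n^{\gamma-1/2+o(1)}$, which is smaller than these margins. By (1), size $(2\lceil(1+\delta)r_*\rceil+c_0)n$ suffices. An approximation of size at most $2(1-\delta)nr_*$ has $r\le(1-\delta)r_*$ and $s\le2r_*$, so (2) excludes it. Since $\delta$ is arbitrary, (3d) follows.

*(3e).* The construction in (3a) has no inter-cluster entries in $S$, so it gives the upper bound. For the lower bound, we may assume $\gamma>0$ by (3c). We may also assume $s\le n^{1-\eta}$, since otherwise the size is at least $n^{2-\eta}$.

Deleting the inter-cluster entries of $S$ changes the error by at most $n^{o(1)}\sqrt{sn}=o(n)$. It leaves an $(r,c_0)$-approximation. Apply (3b) with a slightly larger $\epsilon$, which does not change $\gamma$. This gives $r+1\ge n^{\min(\gamma,1)-\eta}/(c_0+1)$, and $\eta$ is arbitrary.

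**Low-rank.**

*(1a).* Pass to a subsequence on which $\log d/\log n$ converges in $[0,\infty]$. If the limit is zero, then $(\beta/\beta_*)^2\le\kappa\ell e^{-\ell}\to0$, where $\ell=\log(d/\log n)$. If it is positive, then $\sigma\to0$. In both cases $\gamma=0$.

By (1) and (5), some $r\le n^{o(1)}$ satisfies $\|A-A_r\|_F\le(\epsilon'+o(1))n$ for a constant $\epsilon'<\epsilon$. By (4), $\|M-A\|_F^2\le c_0ne^{(2+o(1))b}=o(n^2)$. Thus $A_r$ approximates $M$ with error at most $\epsilon n$.

*(1b).* Restrict $M$ to one token from each cluster. By (4), this $C\times C$ matrix has diagonal entries at least $e^{(1-o(1))b}$, and its off-diagonal part has Frobenius norm at most $ne^{o(b)}$. Suppose a matrix of rank $r<C$ has error at most $\epsilon n$. The Eckart–Young theorem, applied to the diagonal part, gives
$$\sqrt{C-r}\;e^{(1-o(1))b}\le\epsilon n+ne^{o(b)}.$$
Therefore $C-r\le4n^2e^{-(2-o(1))b}\le n^{1-\eta}=o(C)$. ∎

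### A.6 Analysis of the Algorithm

**Proof of Theorem 4.** By the minimality of $k$ and Lemma 6, the number of features is
$$\binom{d+k}k\le(d+1)\,r_*(\epsilon\sqrt\delta)=n^{\gamma+o(1)}.$$
We have $k=o(\log n)$, so the Hermite recurrence computes each feature in $n^{o(1)}$ operations.

By (6), every inter-cluster pair satisfies $\mathbb E(M_{ij}-L_{ij})^2=\sum_{l>k}w_l\le\delta\epsilon^2$. With probability at least $1-\delta$, these squared errors sum to at most $\epsilon^2n^2$.

Whp all tokens $z_i$ have norm $1+o(1)$, and all noise vectors have norm at most $(1+o(1))\Delta$. Intra-cluster angles are then at most $\pi\Delta$. By (4), inter-cluster angles are $\pi/2+o(1)$.

A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. In one table, an intra-cluster pair therefore collides with probability at least $(1-\Delta)^q=n^{-o(1)}$. It is missed by all tables with probability at most $n^{-3}$. An inter-cluster pair collides in one table with probability $n^{-2+o(1)}$, and there are $n^{o(1)}$ tables.

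Whp, hashing finds every intra-cluster pair and enumerates only $n^{1+o(1)}$ collisions. Each correction costs $n^{\gamma+o(1)}$ operations and makes its entry exact. The remaining error lies on inter-cluster entries and is at most $\epsilon n$. ∎
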